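# The Sample Average Approximation Method for 2-stage Stochastic Vertex Cover: Subpolynomially Many Samples Suffice

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the *Sample Average Approximation* (SAA) method for the linear relaxation of *2-stage stochastic vertex cover*, and prove that the number of samples it needs grows more slowly than any power of the number of vertices. In this problem one may buy vertices in advance, knowing only a distribution on the edges that will have to be covered. The edges are then revealed, and the cover is completed at prices that may be higher. This is the case of stochastic set cover in which each element lies in two sets.

Formally, let $V$ be a set of $m$ vertices with first-stage costs $w^{\mathrm I}>0$. A *scenario* $A$ has probability $p_A>0$ and specifies an arbitrary edge set $E_A$ on $V$, along with costs $0\le w^A\le\lambda w^{\mathrm I}$, where $\lambda\ge1$. The set of scenarios is finite, but of any size. We wish to minimize $h(x)=w^{\mathrm I}\cdot x+\sum_Ap_Af_A(x)$ over $\mathcal P=[0,1]^V$, where

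$$f_A(x)=\min\bigl\{w^A\cdot r:\ r\ge0,\ \ r_u+r_v\ge1-x_u-x_v\ \text{ for all }uv\in E_A\bigr\}.$$

Let $OPT$ denote the minimum.

## 2 The Sample Average Approximation method

The SAA method draws $N$ independent scenarios, replaces each $p_A$ by its observed frequency $\hat p_A$, and minimizes the resulting function $\hat h$. For a class of linear programs that includes set cover, Swamy and Shmoys [13] proved that *every* minimizer of $\hat h$ is $(1+\gamma)$-optimal for $h$, with high probability, once $N$ is about $m\lambda^2/\gamma^2$ times logarithmic factors. Their proof compares subgradients of $h$ and $\hat h$. At a single point this takes a number of samples that is only logarithmic in $m$. The factor $m$ comes from repeating the comparison on an exponentially large grid. We ask for which covering problems the cost of this grid is real.

We show that the answer changes abruptly between two and three sets per element. For vertex cover, for every $\beta>0$ there is a constant $C$ such that

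$$N\ge\max\bigl\{m^\beta,\ (2\lambda/\gamma)^C,\ \ln^3(1/\delta)\bigr\}\tag{1}$$

samples make every minimizer of $\hat h$ a $(1+\gamma)$-optimal solution with probability $1-\delta$ (Theorem 3.8). There is no assumption on the graphs, the distribution, or the encoding length of the costs. With three sets per element, no bound of the form $m^{1-\beta}\,\mathrm{poly}(\lambda/\gamma)$ holds (Theorem 4.1). So, among bounds polynomial in $\lambda/\gamma$, the infimum of the possible exponents of $m$ is $0$ in the first case and $1$ in the second. Vertex cover does need $\Omega(\log m)$ samples (Claim 4.2). Our constant $C$ grows extremely fast as $\beta\to0$, and we do not know whether a bound polylogarithmic in $m$ holds.

To our knowledge, all earlier guarantees that apply to every minimizer in this problem are at least linear in $m$. These include the bounds of Kleywegt, Shapiro and Homem-de-Mello [8] and of Charikar, Chekuri and Pál [4]. For general Lipschitz convex objectives on the Euclidean ball, Carmon, Livni and Yehudayoff [3] obtained the bound $\tilde O(m/\epsilon+1/\epsilon^2)$ for additive error $\epsilon$, with analogues in other norms. Feldman [5] showed that linear dependence is necessary there, and Burla and Livni [2] showed this even for unique minimizers. Dimension-free rates are known for stochastic gradient methods, and for SAA with a strongly convex objective or an added regularizer [11, 9]. They do not cover the unmodified linear program.

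Our proof uses a subgradient at just one point, an optimum of $h$. As in [3], we subtract the corresponding tangent from each $f_A$, leaving a nonnegative remainder. In [3] the remainders are then controlled on a net. We instead express them through maximum flows, using the bipartite double cover of Nemhauser and Trotter [10], and prove a sampling result for maximum flows in arbitrary directed networks (Lemma 3.5).

Several ingredients have earlier sources. Lemma 3.2 is a variant of the decompositions into pieces with few large eigenvalues due to Arora, Barak and Steurer [1] and Steurer [12]. Our use of matrix concentration parallels the lower bound for 2-query locally decodable codes [6]. Discarding vertices after recording a short summary of a set is the idea behind graph containers [7]. The main new step is a lemma on rerouting flows (Lemma 3.3).

## 3 Analysis of the SAA method

Let $U$ be a finite set of *terminals*, each either a source or a sink, with weights $\mu_u>0$. We write $\mu(S)$ for the weight of the terminals in $S$, and identify sets with their indicator vectors.

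**Definition 3.1** *A network on $(U,\mu)$ is a directed multigraph $H$ with arc capacities in $[0,\infty]$ whose nodes include $U$, such that no arc enters a source or leaves a sink, and the arcs at each terminal $u$ have total capacity at most $\mu_u$. For $X\subseteq U$, $\Gamma_H(X)$ is the maximum flow value from the sources in $X$ to the sinks in $X$.*

We view a flow $M$ as a nonnegative weighting of finitely many source–sink walks. Its value $|M|$ is the total weight, and its *load* on an arc counts the walks through that arc, with weight and multiplicity. For $x,y\in\mathbb R^U$ put $M(x,y)=\sum_\pi M(\pi)\,x_{\mathrm{first}(\pi)}\,y_{\mathrm{last}(\pi)}$.

Our aim is to show that a set $X$ that carries almost no flow in the sampled networks carries little flow in a fresh one. If each network had one fixed flow $M$, matrix concentration would control $M(X,X)$ for all $X$ at once. But the maximum flow depends on $X$. We therefore average the flows of all offending sets and establish a dichotomy. Either much of the average flow stays within small pieces that overlap little, and we pass to one piece. Or it can be rerouted so that $M(X,\cdot)$ is nearly determined by a short summary of $X$, and this summary identifies many terminals that can be discarded. The first outcome can occur only boundedly often, and an extremal choice excludes the second.

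Throughout, "large" means larger than a constant that depends only on the exponents in the statement. For a nonnegative matrix $Q$, let $|Q|$ be the sum of its entries. Let $Q^\circ$ be obtained by dividing each nonzero entry by the geometric mean of its row sum and column sum.

**Lemma 3.2** *For every $b\in(0,\frac12]$ there is an integer $r=r(b)\ge1$ such that the following holds for large $n$. Let $Q\ge0$ have at most $n$ rows and $n$ columns, with $|Q|=1$. Then there are nonzero matrices $Q_1,Q_2,\dots$, obtained by restricting $Q$ to disjoint sets of entries of value at least $n^{-3}$, such that $\sum_j|Q_j|\ge\frac12$ and*

*(i) each row is nonzero in at most $n^{7b}$ of the $Q_j$;*

*(ii) the columns that are nonzero in $Q_j$ have total mass at most $n^{7b}|Q_j|$ in $Q$;*

*(iii) $\operatorname{tr}\bigl((Q_j^\circ Q_j^{\circ\mathrm T})^r\bigr)\le n^b$.*

**Proof :** Drop zero rows and columns, and let $\alpha(\cdot)$ denote the mass in $Q$ of a set of rows or of columns. Put $\theta=(1+b)/2$. Let $R$ be $Q$ with its entries below $n^{-3}$ erased, which loses mass at most $1/n$. While $|R|\ge\frac14$, choose nonempty sets $I$ of rows and $J$ of columns maximizing $R(I\times J)/(\alpha(I)\alpha(J))^\theta$. Output the restriction of $R$ to $I\times J$ and erase it from $R$. Also erase every row that has now been chosen $\lfloor n^{7b}\rfloor$ times.

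Let $q=R(I\times J)\ge n^{-3}$ be the mass of an output. The maximum ratio is at least $\frac14$, and $q\le\alpha(J)$, so $(\alpha(I)q)^\theta\le4q$. Hence $\alpha(I)\le16q^{1-2b}\le16n^{6b}q$. The same holds for $\alpha(J)$, which gives (ii). The erased rows have mass at most $16n^{6b}/\lfloor n^{7b}\rfloor$, so the outputs have total mass at least $\frac34-o(1)$. Property (i) holds by construction.

For (iii), let $\nu$ be the output scaled to mass 1, with marginals $\nu_1,\nu_2$. By maximality, for $I'\subseteq I$ and $J'\subseteq J$,

$$\nu(I'\times J')\le\Bigl(\frac{\alpha(I')}{\alpha(I)}\cdot\frac{\alpha(J')}{\alpha(J)}\Bigr)^\theta.$$

Applied to $(I\setminus I')\times J$, this gives $1-\nu_1(I')\le1-\theta\alpha(I')/\alpha(I)$, so $\alpha(I')/\alpha(I)\le2\nu_1(I')$. The same holds for columns. Therefore $\nu(I'\times J')\le4(\nu_1(I')\nu_2(J'))^\theta$.

Let $P:L^2(\nu_1)\to L^2(\nu_2)$ be the conditional expectation operator. Its nonzero singular values are those of $Q_j^\circ$. By concavity,

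$$\|P\mathbf 1_{I'}\|_2^2=\int_0^1\nu\bigl(I'\times\{P\mathbf 1_{I'}>t\}\bigr)\,dt\le4\nu_1(I')^{2\theta}.$$

So any $F\ge0$ of mean 1 satisfies

$$\|PF\|_2\le2\int_0^\infty\nu_1(F>t)^\theta dt\le2\int_0^\infty\min\bigl(t^{-1},\|F\|_2^2\,t^{-2}\bigr)^\theta dt=C_b\|F\|_2^{1-b},$$

where $C_b\ge1$ depends only on $b$. The same holds for $P^*$, and both operators preserve nonnegativity and means. Let $P_r=\cdots PP^*P$ have $r$ factors. For a row $c$ let $F_c=\mathbf 1_c/\nu_1(c)$, so that $\|F_c\|_2^2\le n^3$. Iterating the last inequality, the trace in (iii) is

$$\sum_c\nu_1(c)\|P_rF_c\|_2^2\le C_b^{2/b}n^{3(1-b)^r}.$$

It suffices to choose $r$ with $3(1-b)^r<b$. ■

**Lemma 3.3** *For every $b\in(0,1]$ there are $a,\kappa>0$ such that the following holds for large $n$. Let $M$ be a nonzero flow on simple paths in a network with at most $n$ nodes. Then there are finitely many labels $c$, each with a flow $M_c$ and a set $S_c$ of nodes used by $M$, such that*

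*(a) $\sum_c|M_c|\ge\kappa|M|$, and the load of $\sum_cM_c$ on each arc is at most that of $M$;*

*(b) each node lies in at most $n^b$ of the sets $S_c$, and the paths of $M$ contained in $S_c$ have weight at least $|M_c|$;*

*(c) for every set $L$ of labels, with $M_L=\sum_{c\in L}M_c$, the subsets of $U$ can be divided into at most $\exp(|L|n^b)$ classes so that $|M_L(X,Y)-M_L(X',Y)|\le n^{-a}|M|$ for all $X,X'$ in the same class and all $Y\subseteq U$.*

**Proof :** Assume $|M|=1$, and put $\|x\|^2=\sum_\pi M(\pi)x_{\mathrm{first}(\pi)}^2$. Set

$$R=\lfloor4/b\rfloor+1,\quad b_R=\frac b{100},\quad b_{t-1}=\frac{b_t}{10\,r(b_t)},\quad K_t=n^{2b_t},\quad\rho=n^{-b_0},\quad\ell=\lceil n^{b/2}\rceil.$$

We maintain a finite set of *items* $\xi$ with masses $\nu(\xi)>0$. An item has a path $\pi(\xi)$, a *marked* node on that path, a label $c(\xi)$, and a probability distribution $g_\xi$ on walks from sources to the marked node. In the *rerouted flow*, each item sends its mass along a walk drawn from $g_\xi$ and then along the rest of $\pi(\xi)$. Let $Tx(\xi)$ be the expected value of $x$ at the first node of that walk. After $t$ rounds the following will hold.

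1. The total mass is at least $8^{-t}$, the items with path $\pi$ have mass at most $M(\pi)$, and there are at most $n^{1-tb/4}$ labels.
2. The loads of the rerouted flow are at most those of $M$.
3. For each node $z$, the items whose path visits $z$ strictly before the mark have at most $t\ell n^{7(b_1+\dots+b_t)}$ distinct labels.
4. For each label $c$ there is a space $\mathcal S_c$ of functions on the items labeled $c$, of dimension at most $K_t$, such that every $Tx$ is within distance $t\rho\|x\|$ of $\bigoplus_c\mathcal S_c$ in $L^2(\nu)$.

Invariant 2 and Jensen's inequality give $\|Tx\|_2\le\|x\|$. Splitting items into copies, or discarding items, preserves invariants 2–4. Initially each path $\pi$ is an item of mass $M(\pi)$, its source is both its mark and its label, and $\mathcal S_c$ consists of the constants. Round $t\le R$ has three steps. Write $K=K_{t-1}$ and $r=r(b_t)$.

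*Step 1: bounding the basis functions.* For each $c$, choose a basis of $\mathcal S_c$ that is orthonormal under $\nu$ conditioned on label $c$. Pad the bases with zeros and combine them, across labels, into functions $\phi_k$ for $1\le k\le K$. The projection of $Tx$ onto $\bigoplus_c\mathcal S_c$ then has the form

$$\sum_k\phi_ks_k,\qquad\text{where each }s_k\text{ depends only on the label and }\sum_k\|s_k\|_2^2\le\|x\|^2.\tag{2}$$

The mean of $\sum_k\phi_k^2$ is at most $K$. Discard the items on which it exceeds $2K$. At least half of the mass remains. The function in (2) still approximates $Tx$ to within $(t-1)\rho\|x\|$, and the norm bound in (2) persists.

*Step 2: stopping items.* Let each item travel along its path, starting at its mark. At each node $z$, including the mark and the sink, a fraction $p_{cz}$ of every arriving item labeled $c$ passes, and the rest stops at $z$. The mass $\mathrm{in}(c,z)$ of label $c$ arriving at $z$ is continuous in these fractions. Let $\tau_z$ be the larger of $n^{-4}$ and the $\ell$-th largest of the numbers $\mathrm{in}(\cdot,z)$, taken as zero if there are fewer than $\ell$ labels. By Brouwer's theorem we can choose the fractions so that

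$$p_{cz}=1-\frac{\tau_z}{\max(\tau_z,\mathrm{in}(c,z))}\qquad\text{for all }c,z.$$

Then fewer than $\ell$ labels pass any node, and the stopped mass is $B_{cz}=\min(\mathrm{in}(c,z),\tau_z)$. If $\tau_z>n^{-4}$, at least $\ell$ labels have stopped mass exactly $\tau_z$ at $z$. Hence

$$B_{cz}>n^{-4}\quad\Longrightarrow\quad B_{cz}\le\frac1\ell\sum_{c'}B_{c'z}.\tag{3}$$

If at least half of the mass never stops, we keep only that mass, with its marks unchanged, and *halt*.

*Step 3: merging labels.* Otherwise apply Lemma 3.2, with exponent $b_t$, to $Q=B/|B|$. Keep the stopped items whose pair $(c,z)$ is an entry of some $Q_j$, and give them the new label $j$. Their mass is at least $8^{-t}$. Move each mark to the stopping node, extending the walks in $g_\xi$ along $\pi(\xi)$. Then replace $g_\xi$ by its $\nu$-average over the items with the same new label and the same mark. Neither operation changes any load, so invariant 2 holds. The operator $T$ becomes $\Pi T$, where $\Pi$ is the orthogonal projection that performs this averaging.

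Invariant 3 holds because fewer than $\ell$ old labels passed each node, and each old label gives rise to at most $n^{7b_t}$ new ones. For large $n$, (3) applies to every entry of every $Q_j$. Together with (ii), it shows that $Q_j$ has at least $\ell n^{-7b_t}$ nonzero rows. By (i), the number of labels is therefore multiplied by at most $n^{14b_t}/\ell\le n^{-b/4}$. This gives invariant 1.

For invariant 4, fix $j$ and $k$. On the items with new label $j$, consider the map $s\mapsto\Pi(\phi_ks)$ from functions of the old label to functions of the mark. In the orthonormal bases of scaled indicator functions, its entries are at most $\sqrt{2K}$ times those of $Q_j^\circ$ in absolute value. Expanding the trace in (iii), the $2r$-th powers of its singular values sum to at most $(2K)^rn^{b_t}$. Let $\mathcal S_j$ be the span, over all $k$, of the left singular vectors with singular value above $\rho/\sqrt K$. Then

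$$\dim\mathcal S_j\le K(2K^2/\rho^2)^rn^{b_t}\le2^rn^{8rb_{t-1}+b_t}\le K_t.$$

Different new labels occupy disjoint sets of items, so $\Pi(\phi_ks_k)$ is within $\rho\|s_k\|_2/\sqrt K$ of $\bigoplus_j\mathcal S_j$. By (2) and Cauchy–Schwarz, these errors sum to at most $\rho\|x\|$. Since $\Pi$ does not increase the earlier error, invariant 4 holds.

Invariant 1 is impossible for $t=R$, so the process halts, with mass at least $\kappa=8^{-R}$. Let $M_c$ be the rerouted flow of the remaining items labeled $c$, and let $S_c$ be the union of their paths $\pi(\xi)$. Then (a) holds. Every remaining item passed all nodes from its mark onward, so each node lies in at most $R\ell n^{b/10}\le n^b$ of the sets $S_c$. With invariant 1, this gives (b).

For (c), the projection of $TX$ onto $\bigoplus_{c\in L}\mathcal S_c$ lies in a unit ball of dimension at most $|L|K_R$. Cover this ball by at most $(3n)^{|L|K_R}\le\exp(|L|n^b)$ balls of radius $1/n$, and classify $X$ by a ball containing its projection. For $X,X'$ in the same class,

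$$|M_L(X,Y)-M_L(X',Y)|\le\sum_{\xi:\,c(\xi)\in L}\nu(\xi)\,|TX(\xi)-TX'(\xi)|\le2R\rho+2/n.$$

So we may take $a=b_0/2$. ■

We next consider the situation that arises from pairing a sample with a second sample. Fix $\eta\in(0,1)$ and let $N\ge n^{5\eta}$. Take $2N$ networks $H_{i,+},H_{i,-}$ on $(U,\mu)$, for $1\le i\le N$, that share only their terminals. Let $H$ be their union with all capacities divided by $2N$, and suppose that $H$ has at most $n$ nodes. For each $\sigma\in\{\pm1\}^N$ we are given a set $X_\sigma\subseteq U$. We are also given an arc set $C_\sigma$ of finite capacity that meets every source–sink path of $\bigcup_iH_{i,\sigma_i}$ with both ends in $X_\sigma$.

For a node set $S$ and a nonempty $\Omega\subseteq\{\pm1\}^N$, let $\mathrm{flow}(S,\Omega)$ be the average over $\sigma\in\Omega$ of the maximum flow in the induced subgraph $H[S]$ between terminals of $X_\sigma$. Let $\mathrm{cut}(S,\Omega)$ be the average capacity of the arcs of $C_\sigma$ in $H[S]$. Put $\Delta(\Omega)=\ln(2^N/|\Omega|)$ and

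$$\Phi(S,\Omega)=\mu(S)\bigl(1+n^{-2\eta}\Delta(\Omega)\bigr)+n^\eta\,\mathrm{cut}(S,\Omega).$$

We call $(S,\Omega)$ *$e$-bad* if $\mathrm{flow}(S,\Omega)\ge n^{-e}\Phi(S,\Omega)>0$.

We use the following case of [14, Theorem 1.5]. For fixed $d_1\times d_2$ matrices $B_1,\dots,B_N$ of operator norm at most $1/N$, and uniformly random signs,

$$\Pr\Bigl[\bigl\|\textstyle\sum_i\sigma_iB_i\bigr\|\ge s\Bigr]\le(d_1+d_2)\exp(-Ns^2/2).\tag{4}$$

**Lemma 3.4** *For every $\eta\in(0,1)$ and $e'>0$ there is $e>0$ such that, for large $n$, if $(S_0,\Omega_0)$ is $e$-bad, then some $e'$-bad pair $(S_1,\Omega_1)$ has $\mu(S_1)\le n^{-\eta}\mu(S_0)$.*

**Proof :** Let $b=\min(e',\eta)/4$, and take $a,\kappa$ from Lemma 3.3. Put $e=\min(a,b)/4$, $\epsilon=n^{-e}/2$ and $W=\mu(S_0)>0$. Choose $S\subseteq S_0$ and a nonempty $\Omega\subseteq\Omega_0$ maximizing

$$\Psi(S,\Omega)=\mathrm{flow}(S,\Omega)-\epsilon\bigl(\mu(S)+Wn^{-2\eta}\Delta(\Omega)+n^\eta\,\mathrm{cut}(S,\Omega)\bigr).$$

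Let $F=\mathrm{flow}(S,\Omega)\le W$. Since $\Psi(S,\Omega)\ge\Psi(S_0,\Omega_0)\ge\epsilon W$, we have

$$F\ge\epsilon W,\qquad\Phi(S,\Omega)\le F/\epsilon,\qquad\mathrm{cut}(S,\Omega)\le n^{-\eta}W/\epsilon,\qquad\Delta(\Omega)\le n^{2\eta}/\epsilon.\tag{5}$$

Decompose the maximum flows defining $F$ into simple paths, let $M$ be their average, and apply Lemma 3.3. Let $L$ be the set of labels with $\mu(S_c)>n^{-\eta}W$. By (b), $|L|\le n^{b+\eta}$.

Suppose first that $|M_L|\le\kappa F/2$. Then (a), (b) and (5) give

$$\sum_{c\notin L}\mathrm{flow}(S_c,\Omega)\ge\kappa F/2,\qquad\sum_{c\notin L}\Phi(S_c,\Omega)\le n^b\Phi(S,\Omega)\le n^bF/\epsilon.$$

Since $\kappa\epsilon n^{-b}/2\ge n^{-e'}$, the pair $(S_c,\Omega)$ is $e'$-bad for some $c\notin L$, as required.

Now suppose that $|M_L|>\kappa F/2\ge\kappa\epsilon W/2$. We will contradict the maximality of $\Psi$. The flow $M_L$ is feasible in $H[S]$, and each of its walks lies in one of the $2N$ networks. Let $M_{i,\pm}$ be its part in $H_{i,\pm}$. For every $\sigma$,

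$$M_L=2\sum_iM_{i,\sigma_i}-\sum_i\sigma_i(M_{i,+}-M_{i,-}).$$

Evaluate both sides at $(X_\sigma,X_\sigma)$. The first sum is at most the capacity of $C_\sigma$ in $H[S]$. For the second, Cauchy–Schwarz shows that each bilinear form $M_{i,\pm}$ has norm at most $1/(2N)$ with respect to the $L^2(\mu)$ norms on the sources and the sinks in $S$. These forms do not depend on $\sigma$. So the second sum always has norm at most 1, and by (4) and (5) its norm exceeds $n^{-\eta}$ for at most a fraction $n\exp(n^{2\eta}/\epsilon-n^{3\eta}/2)\le n^{-\eta}$ of $\Omega$. Therefore

$$\mathrm E_{\sigma\in\Omega}\bigl[M_L(X_\sigma,X_\sigma)\bigr]\le2\,\mathrm{cut}(S,\Omega)+2n^{-\eta}W\le4n^{-\eta}W/\epsilon.\tag{6}$$

Divide $\Omega$ into cells according to the class of $X_\sigma$ in (c). There are at most $\exp(n^{3\eta/2})$ cells. Let $\Omega'$ be the cell of a uniformly random element of $\Omega$, and let $\bar X$ be the average of $X_\sigma$ over $\Omega'$. By bilinearity, (c) and (6),

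$$\mathrm E\bigl[M_L(\bar X,\bar X)\bigr]\le(4n^{-\eta}/\epsilon+n^{-a})W.$$

Let $Z$ be the set of terminals $u\in S$ with $\bar X_u<\epsilon/2$. The walks of $M_L$ with an end in $Z$ have weight at most $\mu(Z)$, so $M_L(\bar X,\bar X)\ge\frac{\epsilon^2}4(|M_L|-\mu(Z))$. Since $4e<\eta$ and $3e<a$, we get $\mathrm E[\mu(Z)]\ge\kappa\epsilon W/4$ for large $n$.

Deleting $Z$ lowers $\mathrm{flow}(S,\Omega')$ by at most $\sum_{u\in Z}\mu_u\bar X_u\le\epsilon\mu(Z)/2$, and does not raise $\mathrm{cut}(S,\Omega')$. Also, $\mathrm E[\Delta(\Omega')]-\Delta(\Omega)$ is the entropy of the cell, which is at most $n^{3\eta/2}$. Hence

$$\mathrm E\bigl[\Psi(S\setminus Z,\Omega')\bigr]\ge\Psi(S,\Omega)+\tfrac\epsilon2\,\mathrm E[\mu(Z)]-\epsilon Wn^{-\eta/2}>\Psi(S,\Omega),$$

a contradiction. ■

**Lemma 3.5** *For every integer $k\ge1$ there is $e>0$ such that the following holds for large $N$. Let $H_1,\dots,H_N$ be independent samples from a finitely supported distribution on networks on $(U,\mu)$ with at most $N^k$ nodes. Put $\Gamma=\mathrm E[\Gamma_{H_1}]$ and $\hat\Gamma=\frac1N\sum_i\Gamma_{H_i}$. With probability at least $1-2\exp(-N^{2/5})$,*

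$$\Gamma(X)\le N^{-e}\mu(U)+N^{1/5}\,\hat\Gamma(X)\qquad\text{for all }X\subseteq U.$$

**Proof :** Let $n=N^{k+2}$ and $\eta=1/(5k+10)$, so that $n^\eta=N^{1/5}$. Scale so that $\mu(U)=1$; then all flow values are at most 1. Add $1/n$ to each terminal weight, which keeps the total at most 2.

Apply Lemma 3.4 repeatedly, $\lceil2/\eta\rceil$ times, choosing the exponents backwards from $e'=1$. We obtain $e>0$ such that an $e$-bad pair would yield a $1$-bad pair with $\mu(S)\le2n^{-2}<1/n$. Such a set $S$ has no terminals and carries no flow. So no pair is $e$-bad. This remains true if we decrease $e$, so assume $e\le\eta$, and put $\epsilon=5n^{-e}$. For large $N$ we have $4\epsilon\le N^{-e}$.

Suppose that the claimed inequality fails with probability more than $2\exp(-n^{2\eta})$. A violating set $X$ has $\hat\Gamma(X)\le n^{-\eta}$ and $\Gamma(X)>4\epsilon$. By Chebyshev's inequality, its average flow in a second independent sample of size $N$ is at least $2\epsilon$ with probability at least $1-1/(\epsilon N)\ge\frac12$. So with probability more than $\exp(-n^{2\eta})$, some $X$ has average flow at most $n^{-\eta}$ in the first sample and at least $\epsilon$ in the pooled sample.

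We may generate the two samples by drawing $2N$ networks $H_{i,\pm}$ and then letting random signs $\sigma_i$ select the first sample. Fix networks for which the set $\Omega$ of sign vectors that admit such an $X=X_\sigma$ has $\Delta(\Omega)\le n^{2\eta}$. Put $X_\sigma=\emptyset$ outside $\Omega$, and let $C_\sigma$ be the union of minimum cuts for $X_\sigma$ in the selected networks. If $S$ is the set of all nodes, then $\mathrm{flow}(S,\Omega)\ge\epsilon$ and $\Phi(S,\Omega)\le5$. So $(S,\Omega)$ is $e$-bad, a contradiction. ■

We now return to vertex cover, and write $w$ for $w^{\mathrm I}$. If $OPT=0$, then $\mathbf 0$ is the only minimizer of both $h$ and $\hat h$, so assume $OPT>0$. The constraints $x\le\mathbf 1$ do not affect the optimum. By linear programming duality there are edge weights $z^A\ge0$ on $E_A$, with totals $|z^A|$ and degrees $d^A_u=\sum_vz^A_{uv}$, such that

$$d^A\le w^A,\qquad d:=\sum_Ap_Ad^A\le w,\qquad\sum_Ap_A|z^A|=OPT.$$

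Define $G_A(x)=f_A(x)-|z^A|+d^A\cdot x$, which is nonnegative by weak duality. Let $G=\sum_Ap_AG_A$, and let $\hat G$ and $\hat d$ be the sample averages of $G_A$ and $d^A$. Then

$$h(x)=OPT+(w-d)\cdot x+G(x),\qquad\hat h(x)=\sum_A\hat p_A|z^A|+(w-\hat d)\cdot x+\hat G(x).\tag{7}$$

Fix a minimizer $x^*$ of $h$. By (7), $(w-d)\cdot x^*=0$ and $G_A(x^*)=0$ for all $A$. Let $V_0=\{u:d_u\ge w_u/2\}$. Then $x^*$ is supported on $V_0$, and $w(V_0)\le2\sum_ud_u=4\,OPT$.

**Lemma 3.6** *There are terminals $(U,\mu)$ with $\mu(U)\le32\lambda\,OPT$, and networks $H_A$ on them with at most $6m+4$ nodes, with the following property. For each $x\in\mathcal P$ supported on $V_0$ there are sets $X_\tau\subseteq U$, $0<\tau<1$, such that $2G_A(x)=\int_0^1\Gamma_{H_A}(X_\tau)\,d\tau$ for all $A$.*

**Proof :** We first build a network $H'_A$. For each $u\in V$ it has internal nodes $u,\bar u$, sources $s_u,\bar s_u$ and sinks $t_u,\bar t_u$. Its arcs are:

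- $s_u\to u$ and $\bar u\to\bar t_u$, each of capacity $d^A_u$;
- $u\to t_u$ and $\bar s_u\to\bar u$, each of capacity $w^A_u-d^A_u$;
- for each ordered pair $(u,v)$ with $uv\in E_A$, an arc $u\to\bar v$ of capacity $z^A_{uv}$ and an arc $\bar v\to u$ of infinite capacity.

Given any $x\in\mathcal P$, consider node potentials $\psi$ with values in $[0,1]$ that equal $x_u$ at $s_u,t_u$ and $1-x_u$ at $\bar s_u,\bar t_u$. The *cost* of $\psi$ is the sum over arcs of the capacity times $(\psi(\text{tail})-\psi(\text{head}))^+$, with $\infty\cdot0=0$. Put $y_u=\psi(u)$ and $y'_u=1-\psi(\bar u)$. The cost is finite exactly when $y_u+y'_v\ge1$ for all the ordered pairs above, and it then equals

$$w^A\cdot(y-x)^++w^A\cdot(y'-x)^++2d^A\cdot x-2|z^A|.$$

Replacing $y$ and $y'$ by their average preserves the constraints and does not increase this expression. So the minimum cost is $2G_A(x)$.

Let $X_\tau$ consist of the sources of potential greater than $\tau$ and the sinks of potential at most $\tau$. The cost of $\psi$ is the integral over $\tau$ of the capacity leaving $\{\psi>\tau\}$, so it is at least $\int_0^1\Gamma_{H'_A}(X_\tau)\,d\tau$. Conversely, for each of the finitely many sets $X_\tau$ take the source side of a minimum cut. At no cost, let it omit the sources outside $X_\tau$ and contain the sinks outside $X_\tau$. Integrating the indicators of these sides gives a potential with the prescribed terminal values, and by convexity its cost is at most the same integral. This proves the identity for $H'_A$.

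Now let $x$ be supported on $V_0$. For $u\notin V_0$, the terminals $s_u,\bar t_u$ never belong to $X_\tau$, and we delete them. The terminals $\bar s_u,t_u$ always belong to $X_\tau$; call them *permanent*. Since $G_A(x^*)=0$, no path of positive capacity joins two permanent terminals. So every flow path ends or starts at a terminal of a vertex in $V_0$, and every flow has value at most $2w^A(V_0)\le8\lambda\,OPT$.

Make the permanent sources internal, and feed them by infinite arcs from a new node. Join a new source to this node by one arc of capacity $8\lambda\,OPT$. Treat the permanent sinks symmetrically, and replace the permanent terminals in each $X_\tau$ by the two new terminals. The flow values are unchanged. Give each new terminal weight $8\lambda\,OPT$, and give the four terminals of each $u\in V_0$ weight $\lambda w_u$. The total weight is at most $32\lambda\,OPT$. ■

The hypothesis of the next lemma is the componentwise closeness of subgradients used in [13], required only at $x^*$.

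**Lemma 3.7** *Let $\omega\le\frac14$, and suppose that $|\hat d_u-d_u|\le\omega w_u$ for all $u$. Let $\hat x\in\mathcal P$ satisfy $\hat h(\hat x)\le\hat h(x^*)+\omega\,OPT$, and let $x'$ equal $\hat x$ on $V_0$ and zero elsewhere. Then $\hat G(x')\le30\lambda\omega\,OPT$ and $h(\hat x)\le(1+36\lambda\omega)OPT+G(x')$.*

**Proof :** By (7),

$$(w-\hat d)\cdot\hat x+\hat G(\hat x)\le(d-\hat d)\cdot x^*+\omega\,OPT\le2\omega\,OPT.$$

Outside $V_0$ we have $w_u-\hat d_u\ge(w_u-d_u)/2$. On $V_0$, replacing $\hat d$ by $d$ changes the left side by at most $\omega w(V_0)\le4\omega\,OPT$. Hence

$$\tfrac12(w-d)\cdot\hat x+\hat G(\hat x)\le6\omega\,OPT,$$

where both terms are nonnegative. In particular $w\cdot(\hat x-x')\le2(w-d)\cdot\hat x\le24\omega\,OPT$.

Raising $x_u$ by $s$ lowers $f_A(x)$, and raises $d^A\cdot x$, by amounts in $[0,w^A_us]$. So $|G_A(\hat x)-G_A(x')|\le24\lambda\omega\,OPT$ for every $A$. Both claims now follow, using (7) for the second. ■

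**Theorem 3.8** *For every $\beta>0$ there is a constant $C$ such that the following holds for every instance of 2-stage stochastic vertex cover and all $\gamma,\delta\in(0,1)$. If $N$ satisfies (1), then with probability at least $1-\delta$, every $\hat x\in\mathcal P$ with $\hat h(\hat x)\le\min_{\mathcal P}\hat h+N^{-1/4}OPT$ satisfies $h(\hat x)\le(1+\gamma)OPT$. In particular this holds for every optimal solution of the sample average problem.*

**Proof :** Since $N\ge2^C$, we may assume that $N$ is large. Let $k=\lceil1/\beta\rceil+1$, so that $6m+4\le N^k$, and take $e$ from Lemma 3.5. Put $\omega=N^{-1/4}$.

Since $d^A_u/w_u\in[0,\lambda]$, Hoeffding's inequality shows that the condition on $\hat d$ in Lemma 3.7 fails with probability at most $2m\exp(-2\sqrt N/\lambda^2)$. For $C\ge20$ this is at most $2m\exp(-N^{2/5})$. So this condition and the conclusion of Lemma 3.5 for the networks $H_A$ both hold, except with probability

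$$(2m+2)\exp(-N^{2/5})\le\exp(-N^{1/3})\le\delta.$$

Assume that they hold. Given $\hat x$, take $x'$ from Lemma 3.7 and its sets $X_\tau$ from Lemma 3.6. Integrating the inequality of Lemma 3.5 over $\tau$ gives $G(x')\le16\lambda N^{-e}OPT+N^{1/5}\hat G(x')$. By Lemma 3.7,

$$h(\hat x)\le\bigl(1+36\lambda N^{-1/4}+16\lambda N^{-e}+30\lambda N^{-1/20}\bigr)OPT.$$

This is at most $(1+\gamma)OPT$ once $C\min(e,\frac1{20})\ge7$. ■

**Extension to elements in a single set.** An element that lies only in the set $u$ can be represented by an edge from $u$ to a dummy vertex of cost $2\lambda w(V)$ in both stages. No optimal solution uses the dummy, since buying the same amount of every other vertex is cheaper. So Theorem 3.8 applies to stochastic set cover whenever each element lies in at most two sets.

**Extension to side constraints.** Let $\mathcal P\subseteq[0,1]^V$ be any nonempty polytope. The minimax theorem gives dual solutions $z^A$ with $G_A(x^*)=0$ and $(w-d)\cdot(x-x^*)\ge0$ on $\mathcal P$, and now $h(x)=OPT+(w-d)\cdot(x-x^*)+G(x)$. Under the same condition on $\hat d$, every minimizer $\hat x$ of $\hat h$ has $(w-d)\cdot(\hat x-x^*)+\hat G(\hat x)\le\omega w(V)$. Apply Lemma 3.5 to the networks $H'_A$, with terminal weights $\lambda w_u$. The sample size (1) then gives the additive guarantee $h(\hat x)\le OPT+\gamma\,w(V)$ with probability at least $1-\delta$.

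## 4 Lower bounds on the sample size

In stochastic set cover, a scenario lists elements, and for each of them the amounts $x_S+r_S$ of the sets $S$ containing it must sum to at least 1. Like the construction in [5], the next one stores the sample in a codeword. We use a Reed–Muller code, whose standard decoding along lines can be expressed with three sets per element.

**Theorem 4.1** *For every integer $k\ge2$ there are instances of 2-stage stochastic set cover with arbitrarily many sets $m$, with $\lambda=2$ and with each element in at most three sets, for which the following holds. For every sample of size $N\le m/(8(2k)^k)$, some minimizer $\hat x$ of $\hat h$ has $h(\hat x)\ge(1+\frac14m^{-1/k})OPT$.*

**Proof :** Let $q\ge2k$ be a power of 2. Let $J=B^k$, where $B\subseteq\mathbb F_q$ has $\lfloor q/k\rfloor$ elements. Introduce Boolean variables $X_p,Y_p$ for $p\in\mathbb F_q^k$. The sets are the $m=4q^k$ literals, and the elements are clauses, each covered by its literals. All costs are 1, except that the $X$-literals cost 2 in the second stage.

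The scenario is a uniformly random point $a\in J$. For every variable it contains the clause formed by its two literals. For each line through $a$, with remaining points $p_1,\dots,p_{q-1}$, it also contains the equations

$$Y_{p_1}=X_{p_1},\qquad Y_{p_j}=Y_{p_{j-1}}\oplus X_{p_j}\ \ (1<j<q),\qquad Y_{p_{q-1}}=0.$$

Each equation is written with one clause, of at most three literals, per violating assignment. Every solution pays at least $2q^k$ in total in each scenario. Buying the all-zero assignment of $X$ in the first stage attains this, so $OPT=2q^k$.

Given the sample, interpolate a polynomial $P$ of degree less than $|B|$ in each variable that is 0 at the sampled points of $J$ and 1 at the others. Its total degree is at most $q-2$, so it sums to zero on every line. Fix an $\mathbb F_2$-linear map $\chi:\mathbb F_q\to\mathbb F_2$ with $\chi(1)=1$, and let $\hat x$ buy the true literals of the assignment $X_p=\chi(P(p))$. On each line through $a$, the parity of $X_{p_1},\dots,X_{p_{q-1}}$ is $P(a)$. So the equations can be satisfied in every sampled scenario, and $\hat h(\hat x)=2q^k$ is minimal.

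Consider a line through an unsampled point $a$, and any feasible recourse. Let $\alpha_j$ be the amount bought of the false literal of $X_{p_j}$. Let $y_j$ be the amount bought of the literal of $Y_{p_j}$ that agrees with the $j$-th partial parity. Write $1-y_j+\varepsilon_j$ for the amount of the opposite literal, so that $\varepsilon_j\ge0$. The clauses give

$$y_1\ge1-\alpha_1,\qquad y_j\ge y_{j-1}-\varepsilon_{j-1}-\alpha_j,\qquad y_{q-1}\le\varepsilon_{q-1}.$$

Hence $\sum_j(\alpha_j+\varepsilon_j)\ge1$. There are at least $q^{k-1}$ lines through $a$, disjoint apart from $a$, so this scenario costs at least $2q^k+q^{k-1}$. At least half of $J$ is unsampled. Therefore $h(\hat x)\ge(1+\frac1{4q})OPT$, and $q\le m^{1/k}$. ■

Taking $k>C/\beta$ and $\gamma=m^{-1/k}/8$ shows that, for any fixed $\beta,C>0$, a sample of size $m^{1-\beta}(2\lambda/\gamma)^C$ does not suffice. Finally, in the spirit of the logarithmic lower bound in [11], we show that the dependence on $m$ in Theorem 3.8 cannot be removed altogether.

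**Claim 4.2** *For every $k\ge2$ there is a vertex cover instance with $m=2^{k+1}$ and $\lambda=2$ such that, for every sample of size less than $k$, some minimizer $\hat x$ of $\hat h$ has $h(\hat x)=\frac32OPT$.*

**Proof :** Take a left and a right copy of $\mathbb F_2^k$, with first-stage costs 1 and second-stage costs 2. The scenario is a uniformly random $a\in\mathbb F_2^k$, and it matches each left vertex $p$ to the right vertex $p+a$. Then $\min\hat h=OPT=2^k$. Some nonzero linear functional $\chi$ vanishes on the sample. Let $\hat x$ buy the left vertices with $\chi=0$ and the right vertices with $\chi=1$. This costs $2^k$ and covers all sampled edges. With probability $\frac12$ we have $\chi(a)=1$, and then $2^{k-1}$ disjoint edges remain uncovered, at a further cost of $2^k$. ■
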